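# Understanding the Width Needed for Tight Interval Bound Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks certified with interval bound propagation (IBP) benefit from width even when the data has low intrinsic dimension. Mao et al. (2024) illustrate this with one network: the PCA autoencoder of a random $k$-dimensional subspace of $\mathbb R^d$ inflates boxes by $\Theta(k)$ under IBP, against $\Theta(\sqrt k)$ under optimal propagation. We determine how much any other network can improve on this example. We first show that the best propagation tightness of a deep linear network of width $w$ computing this map, or a Gaussian-initialized map of rank $k$, is $1/(1+(1-w/d)\sqrt k)$ up to logarithmic factors. Constant tightness thus requires nearly the ambient dimension. We then allow the map to change. At a constant factor loss in accuracy, the optimal box growth is $\Theta(k/\log(ew/k))$ for widths up to a constant fraction of $d$, and a substantially smaller growth requires giving up as much accuracy as discarding all but $w$ pixels. Finally, we treat networks of any depth and activation at finite radii. We determine their optimal certified denoising error up to a logarithm, as a function of the first layer's width, and obtain a similar obstruction for certified accuracy.

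## 1 Introduction

Interval bound propagation (Gowal et al., 2018; Mirman et al., 2018) underlies most certified training methods. Its precision depends on how a network computes its function, so the architecture affects what can be certified.

**Width and Tightness** Mao et al. (2024) measure this precision by *propagation tightness*, the ratio of optimal to IBP box radii. For a two-layer linear network with $k$ hidden neurons, they obtain tightness $\Theta(1/\sqrt k)$ at initialization. They find the same ratio for the PCA autoencoder of data with intrinsic dimension $k$, argue that width should therefore reach the ambient dimension $d$, and observe empirically that wider networks certify better. However, both calculations concern one particular choice of weights. They leave open whether well-chosen weights give tight bounds at width $2k$, $k^2$, or $d/10$.

**This Work** We prove lower bounds over all choices of weights, in the same random subspace model, and match them with constructions. Here $k$ may range from polylogarithmic to linear in $d$. We show that:

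1. For a fixed random map of rank $k$, tightness stays within logarithmic factors of $1/\sqrt k$ until the width is $(1-o(1))d$ (Theorem 3.2).
2. If only reconstruction of the subspace is required, the box growth $\Theta(k)$ can be improved by exactly a logarithmic factor at comparable accuracy. It drops to $O(\sqrt k)$ at a sharp threshold, where the network is only as accurate as one that reads $w$ pixels (Theorem 3.4).
3. Depth and nonlinearity cannot compensate for a narrow first layer. For certified denoising, PCA, pixel subsampling, or the zero predictor is always optimal up to a logarithm (Theorem 3.7). For classification, a narrow first layer can cost a factor $\sqrt k/\log d$ in certified radius (Theorem 3.8).

In these tasks, a network of width $k$ is both accurate and robust. The trade-offs we prove are caused by certification at limited width.

## 2 Background

We write $|M|$ for the entrywise absolute value of a matrix, $\|M\|_1$ for the sum of the entries of $|M|$, and $\|M\|_F$, $\|M\|_{\rm op}$ for its Frobenius and operator norms.

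**Interval Bound Propagation** replaces the reachable set by a box after each layer. A linear layer $A$ maps the radius vector $\delta$ to $|A|\delta$. A *deep linear network* (DLN) with end-to-end matrix $W=W^{(L)}\cdots W^{(1)}$ therefore maps the input radius $\epsilon\mathbf 1$ to $\epsilon|W^{(L)}|\cdots|W^{(1)}|\mathbf 1$, while the optimal output box has radius $\epsilon|W|\mathbf 1$. Following Mao et al. (2024), a network is *propagation invariant* if its IBP and optimal boxes always agree.

**General Networks** can be written as $f(x)=h(Ax)$, where $A\in\mathbb R^{w\times d}$ is the first weight matrix, with rows $a_j$. The measurable map $h$ collects all biases, activations, and later layers. Our lower bounds use only one property of IBP: its output bounds at $x$ are valid on
$$\{\,f(x+v)\;:\;|\langle a_j,v\rangle|\le\epsilon\|a_j\|_1\text{ for all }j\,\}.\tag{1}$$
They therefore also hold if everything after the first box is analyzed exactly.

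## 3 Understanding the Role of Width

We first fix the function and optimize its implementation. We then optimize over linear functions, and finally over all networks. Appendix A collects auxiliary results, and Appendix B contains the proofs.

**Setting** A *random frame* is a uniformly distributed matrix $U\in\mathbb R^{d\times k}$ with orthonormal columns. We denote its rows by $u_l$ and set $P=UU^\top$. Throughout, $d$ exceeds an absolute constant and
$$C_0\log d\le k\le c_0d,$$
where $C_0$ is a large and $c_0$ a small absolute constant. The letters $c,C$ denote positive absolute constants that may change between occurrences. *With high probability* means with probability at least $1-C/d$. On that event, each statement holds for all networks simultaneously, so the weights may depend arbitrarily on $U$.

**Definition 3.1.** For a DLN from $\mathbb R^d$ to $\mathbb R^d$, the *box growth*, *optimal growth*, and *tightness* are
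$$G=\tfrac1d\,\mathbf 1^\top|W^{(L)}|\cdots|W^{(1)}|\mathbf 1,\qquad G^*=\tfrac1d\|W\|_1,\qquad \tau=G^*/G.$$
The DLN has *bottleneck* $w$ if some hidden layer has at most $w$ neurons.

Thus $\tau$ is a weighted mean of the coordinatewise tightness of Mao et al. (2024). Cutting a DLN at its bottleneck gives $W=BA$, where $A$ has rows $a_1,\dots,a_w$ and $B$ has columns $b_1,\dots,b_w$, padded with zeros if necessary. By the triangle inequality,
$$G\ \ge\ G(B,A):=\frac1d\sum_{j=1}^w\|b_j\|_1\|a_j\|_1,\tag{2}$$
with equality for two-layer networks.

### 3.1 Tightness Requires Ambient Width

**Theorem 3.2 (Width–Tightness Law).** *Let $U,V$ be random frames, not necessarily independent. With high probability, the following holds for every $M\in\mathbb R^{k\times k}$ with singular values in $[1,2]$ and every $k\le w\le d$. The supremum $\tau_w$ of the tightness of DLNs with bottleneck $w$ that compute $W=VMU^\top$ satisfies*
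$$\max\Big\{1,\ \frac{c}{\log^2d}\Big(1-\frac wd\Big)\sqrt k\Big\}\ \le\ \frac1{\tau_w}\ \le\ 1+C\Big(1-\frac wd\Big)\sqrt k .$$

Taking $V=U$ and $M=I$ gives the PCA autoencoder. The theorem also covers the function computed by a Gaussian-initialized network with layer sizes $d,k,d$. Indeed, the polar decompositions of its two layers have this form up to scaling, by (7) below.

For $k\gg\log^4d$, constant tightness thus requires $w\ge d-O(d\log^2d/\sqrt k)$, and $w\ge d-d/\sqrt k$ suffices. Even width $0.99d$ improves on initialization by at most logarithmic factors.

**ReLU Networks** Where its activation pattern is locally constant, a ReLU network has the local tightness of the DLN obtained by deleting its inactive neurons (Mao et al., 2024). Our bounds therefore apply to its Jacobian, with $w$ the number of active neurons in any hidden layer. Conversely, all our constructions are two-layer DLNs, which ReLU networks with large biases realize on any bounded domain.

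### 3.2 Optimal Box Reconstruction

An autoencoder need not compute $P$, since any $W$ with $WU=U$ reconstructs the subspace. These maps differ in accuracy: isotropic input noise of variance $\sigma^2$ causes squared error $\sigma^2\|W\|_F^2$, which $P$ minimizes.

**Definition 3.3.** For $\nu\ge1$, a DLN *reconstructs with noise gain $\nu$* if $WU=U$ and $\|W\|_F^2\le\nu k$. We write $G_{w,\nu}$ for the infimal box growth of such DLNs with bottleneck $w$.

**Theorem 3.4 (Optimal Box Reconstruction).** *With high probability, the following hold for all $k\le w\le d$.*

1. *If $\nu\le d/(400w)$, then $G_{w,\nu}\ge ck/\log(e\nu w/k)$.*
2. *If $k\ge\log^5d$, then $G_{w,2}\le Ck/\log(ew/k)$.*
3. *If $w\ge2k$ and $\nu\ge\frac{d-k+1}{w-k+1}$, then a propagation invariant network achieves $G_{w,\nu}\le\sqrt{2k}$.*
4. *For each $\delta\in(0,1)$ there are $c_\delta,d_\delta>0$ such that $G_{w,\nu}\ge c_\delta k/\log(ed/k)$ whenever $d\ge d_\delta$, $w\le\delta^2d/64$, and $\nu\le(1-\delta)d/w$.*

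For $k\ge\log^5 d$ and $k\le w\le d/800$, the first two parts give
$$G_{w,2}=\Theta\big(k/\log(ew/k)\big).$$
The last two locate a threshold, including its leading constant. For $k\ll w\ll d$, growth falls from nearly $k$ to $O(\sqrt k)$ at $\nu=(1\pm o(1))\,d/w$. The network beyond the threshold reads $w$ pixels and ignores the rest.

The lower bounds rest on the following lemma.

**Lemma 3.5 (Hidden Directions).** *With high probability, the following holds for all $k\le w\le d$, all $\eta\in(0,1]$ with $\eta^2dk\ge108\log d$, and all $a_1,\dots,a_w\in\mathbb R^d$. Set*
$$\alpha=\sqrt{w/d},\qquad\lambda(\eta)=9\Big(1+\frac\alpha\eta\Big)\sqrt{\log\frac{9ew}{\eta^2k}} .$$
*Then there is $F\in\mathbb R^{d\times k}$ with*
$$\|F\|_{\rm op}\le1,\qquad\|U-F\|_F\le(\alpha+\eta)\sqrt k,\qquad\|F^\top a_j\|_2\le\frac{\lambda(\eta)}{\sqrt d}\|a_j\|_1\quad\text{for all }j.$$

Intuitively, $\|U^\top a\|_2/\|a\|_1$ compares a neuron's response to the signal with its box radius. This ratio is about $1/\sqrt d$ for a PCA neuron and about $\sqrt{k/d}$ for a neuron that copies a pixel. Against $w$ copying neurons, we can erase $w$ rows of $U$, which moves $U$ by about $\alpha\sqrt k$. The lemma says that a change of essentially this size reduces *any* $w$ neurons to the PCA level, up to a logarithm.

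### 3.3 Certified Error of Arbitrary Networks

We now consider denoising at a finite radius $\epsilon>0$. Let
$$y=Uz,\qquad x=y+\sigma\xi,\qquad z\sim\mathcal N(0,\tfrac dkI_k),\quad\xi\sim\mathcal N(0,I_d),$$
with $z,\xi$ independent and $\sigma>0$. The clean signal $y$ has average pixel variance one. For IBP output bounds $[\underline f(x),\overline f(x)]$, we define the *certified error* $R(f)$ by
$$R(f)^2=\frac1d\sum_{i=1}^d\mathbb E\max\big\{|\underline f_i(x)-y_i|,\ |\overline f_i(x)-y_i|\big\}^2 .$$

**Lemma 3.6 (Linearization).** *For every network $f(x)=h(Ax)$ there is a matrix $B$ with*
$$\big(\tfrac1d\mathbb E\|BAx-y\|_2^2\big)^{1/2}\le4R(f)\qquad\text{and}\qquad\epsilon\,G(B,A)\le3R(f).$$

Let $R_w$ be the infimum of $R(f)$ over all networks whose first hidden layer has at most $w$ neurons. The later layers are unrestricted.

**Theorem 3.7 (Optimal Certified Error).** *Let $\ell=\log(ed/k)$. With high probability, for all $2k\le w\le d/2$ and all $\sigma,\epsilon>0$,*
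$$R_w\le\sqrt2\,\min\Big\{1,\ \ \sigma\sqrt{k/d}+\epsilon k,\ \ \sigma\sqrt{k/w}+\epsilon\sqrt k\Big\},$$
$$R_w\ge c\,\min\Big\{1,\ \ \sigma\sqrt{k/d}+\epsilon k/\ell,\ \ \sigma\sqrt{k/w}+\epsilon\sqrt{k/\ell}\Big\}.$$

The three terms belong to the zero predictor, PCA, and subsampling. As $\epsilon$ grows, the accurate network with loose bounds is overtaken by a less accurate, propagation invariant one. This agrees qualitatively with the trend Mao et al. (2024) observe under IBP training.

For comparison, the true robust error of PCA is at most $\sigma\sqrt{k/d}+\epsilon\sqrt k$, and IBP attains this at width $d$ with $A=I$, $B=P$. For $\epsilon=\sigma/\sqrt d$ and $\sigma\le\sqrt d/k$, certification at width $w$ thus loses a factor of at least $c\min\{\sqrt{d/w},\sqrt k/\ell\}$.

### 3.4 Width and Certified Accuracy

The same obstruction appears in classification. Let $m=d^2$ and draw $v_1,\dots,v_m$ uniformly from the unit sphere of $\mathbb R^k$, independently of each other and of $U$. For a uniform label $t\in\{1,\dots,m\}$, let $x=sUv_t+\xi$ with $s=20\sqrt{\log m}$ and $\xi\sim\mathcal N(0,I_d)$. Set $\epsilon_0=s/(10\sqrt d)$.

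**Theorem 3.8 (Certified Accuracy).** *With high probability over $U$ and the $v_i$:*

1. *A DLN of width $k$ has robust accuracy at least $1-2/m$ at radius $\epsilon_0$. An implementation of the same function with width $d$ has IBP-certified accuracy at least $1-2/m$ at this radius.*
2. *For $k\le w\le d$, every network with at most $w$ neurons in its first hidden layer has IBP-certified accuracy at most $Cw/d+1/\log d$ at radius $C\epsilon_0\log d/\sqrt k$.*

## 4 Related Work

Mao et al. (2024) is the closest work. It introduces tightness and the random subspace model, and proposes that width should reach the ambient dimension. Baader et al. (2020) and Wang et al. (2022) prove universal approximation by interval-certified networks, and Mirman et al. (2022) identify functions that intervals cannot analyze precisely. Kaulen et al. (2026) compare architectures for certified training empirically, and Xie & Alanwar (2026) study the tightness of recurrent models. These works do not give optimal trade-offs with width.

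The quantity $dG$ is the $\ell_1$ path norm (Neyshabur et al., 2015). The nearest mathematical precedent we know is by Figiel et al. (1991): well-bounded factorizations through $L_1$ of natural embeddings of $\ell_2^k$ into $L_1$ must preserve copies of $\ell_1^n$ with $n$ exponential in $k$. We instead allow $d$ to be polynomial, or even linear, in $k$, and locate a transition at $w\approx d$. Magdon-Ismail & Boutsidis (2015) give tight worst-case bounds on the number of nonzero weights per feature in a linear encoder with $k$ features. Our bounds allow more features and dense weights.

Several of our tools are borrowed. The sparsification is Maurey's empirical method (Pisier, 1981). Discretizing coefficient matrices and taking a union bound against a random space goes back to Gluskin (1981) and Szarek (1990). Lemma A.3, and hence the subsampling network, is greedy subset selection (de Hoog & Mattheij, 2007; Avron & Boutsidis, 2013). The features in Theorem 3.4(2) are a variant of the exponential random features of Choromanski et al. (2021). Using a perturbation to hide a Gaussian class signal follows Tsipras et al. (2019).

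## 5 Conclusion

On randomly oriented data, the width that IBP needs is governed by the ambient dimension. Below it, a network must accept either nearly the box growth found by Mao et al. (2024) or the accuracy of pixel subsampling.

Logarithmic gaps remain in Theorems 3.2 and 3.7. Our finite-radius results constrain the first hidden layer, so they do not limit networks that expand their input before compressing it. They also use the random orientation of the data, and spatial correlations in images may permit narrower networks.

## A Additional Theoretical Results

**Lemma A.1 (Projections of Random Frames).** *Let $Z\in\mathbb R^{d\times q}$ be a random frame, $\Pi$ a fixed orthogonal projector, $n=q\operatorname{rank}\Pi\ge1$, and $X=d\|\Pi Z\|_F^2$. For $t>0$,*
$$\Pr[X\ge n+2\sqrt{nt}+2t]\le e^{-t},\qquad\Pr[X\le n-2\sqrt{nt}]\le e^{-t}.\tag{3}$$

*Proof.* Write a standard Gaussian $d\times q$ matrix as $Y=ZT$, with $T=(Y^\top Y)^{1/2}$ independent of $Z$. As $\mathbb ET^2=dI$, we have $X=\mathbb E[\|\Pi Y\|_F^2\mid Z]$. By Jensen's inequality, the moment generating function of $X$ is at most that of $\chi_n^2$. Hence $\log\mathbb Ee^{\theta(X-n)}$ is at most $n\theta^2/(1-2\theta)$ for $0<\theta<1/2$, and at most $n\theta^2$ for $\theta<0$. Chernoff's bound gives (3), as in Laurent & Massart (2000, Lemma 1). ∎

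Apply (3) with $t=4\log d$ to the lines spanned by $e_i$ and $e_i\pm e_l$. By polarization, with high probability,
$$\frac k{2d}\le\|u_l\|_2^2\le\frac{2k}d,\qquad\frac{|\langle u_i,u_l\rangle|}{\|u_i\|_2\|u_l\|_2}\le\mu:=C\sqrt{\frac{\log d}k}\quad(i\ne l).\tag{4}$$
Let $U_0$ consist of the first $\lceil d/2\rceil$ rows of $U$. For a fixed unit vector $\theta$, (3) gives $\|U_0\theta\|_2\ge1/2$ except with probability $e^{-d/32}$. A $1/10$-net of size at most $21^k$ then yields, with high probability,
$$\|U_0\theta\|_2\ge0.4\,\|\theta\|_2\quad\text{for all }\theta\in\mathbb R^k.\tag{5}$$

We use three standard facts. First, random subspaces of $\ell_1^d$ of dimension $k\le c_0d$ are nearly Euclidean (Figiel et al., 1977): with probability at least $1-2e^{-cd}$,
$$\|U\theta\|_1\ge c\sqrt d\,\|\theta\|_2\quad\text{for all }\theta\in\mathbb R^k.\tag{6}$$
Second, let an $n\times k$ matrix, $n\ge k$, have independent rows that are standard Gaussian or uniform on the sphere of radius $\sqrt k$. With probability at least $1-2e^{-t^2}$, its singular values lie in
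$$\big[\sqrt n-C(\sqrt k+t),\ \sqrt n+C(\sqrt k+t)\big]\tag{7}$$
(Vershynin, 2018, Theorem 4.6.1). Third, we use *splitting*. Suppose a linear functional satisfies $\varphi(v)\le p_1(T_1v)+p_2(T_2v)$ for linear maps $T_i$ and seminorms $p_i$. Then $\varphi=\varphi_1\circ T_1+\varphi_2\circ T_2$ for linear functionals with $|\varphi_i|\le p_i$. This is the Hahn–Banach theorem applied on the image of $(T_1,T_2)$.

We call $Z=\sum_{j=1}^wa_j\theta_j^\top$ a *representation* of $Z\in\mathbb R^{d\times q}$ with $w$ terms and *cost* $\Gamma=\sum_j\|a_j\|_1\|\theta_j\|_2$. For $w\le d$ and $N\ge1$, let $\mathcal S(w,N)$ be the set of integer $d\times w$ matrices $S$ with $\|S\|_1\le N$. For each $S$, fix an orthogonal projector $\Pi_S$ of rank $w$ with $\Pi_SS=S$. Counting multisets of signed positions gives
$$|\mathcal S(w,N)|\le\binom{2dw+N}N\le\min\{d^{3N},e^{H(w,N)}\},\qquad H(w,N):=N\log\Big(e+\frac{2edw}N\Big).$$
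The function $H$ is increasing in real $N>0$.

**Lemma A.2 (Sparsification).** *If $Z$ has a representation with $w\le d$ terms and cost $\Gamma$, then for every integer $N\ge1$ there are a random $S\in\mathcal S(w,N)$ and a random $Z'$ with*
$$\Pi_SZ'=Z',\qquad\mathbb EZ'=Z,\qquad\mathbb E\|Z'-Z\|_F^2\le\Gamma^2/N.$$

*Proof.* Assume $\Gamma>0$. Draw $(l,j)$ with probability $|a_j(l)|\,\|\theta_j\|_2/\Gamma$. The matrix $\Gamma\operatorname{sign}(a_j(l))\,e_l\theta_j^\top/\|\theta_j\|_2$ has mean $Z$ and Frobenius norm $\Gamma$. Let $Z'$ be the average of $N$ independent copies, and let $S_{lj}$ be the signed number of draws of $(l,j)$. The columns of $Z'$ lie in the column space of $S$. ∎

Only the integer pattern $S$ has to be counted. The vectors $\theta_j$ are never discretized, which lets us treat widths close to $d$.

**Lemma A.3 (Neuron Removal).** *Let $B$ have $w$ columns and rank at most $r$, and let $r\le n\le w$. For every $\Theta\in\mathbb R^{w\times q}$ there is a $\Theta'$ with at most $n$ nonzero rows such that*
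$$B\Theta'=B\Theta,\qquad\|\Theta'\|_F^2\le\frac{w-r+1}{n-r+1}\|\Theta\|_F^2 .$$

*Proof.* It suffices to treat $n=w-1$, since the factors telescope. Let $\Pi$ project onto $\ker B$, so that $\operatorname{tr}\Pi\ge w-r$. Replacing $\Theta$ by $(I-\Pi)\Theta$, assume $\Pi\Theta=0$. Some row $\theta_j$ satisfies $\Pi_{jj}>0$ and $\|\theta_j\|_2^2/\Pi_{jj}\le\|\Theta\|_F^2/(w-r)$. Set $\Theta'=\Theta-\Pi e_j\theta_j^\top/\Pi_{jj}$. Its $j$-th row vanishes, $B\Theta'=B\Theta$, and $\|\Theta'\|_F^2=\|\Theta\|_F^2+\|\theta_j\|_2^2/\Pi_{jj}$. ∎

**Lemma A.4 (Cost of a Random Frame).** *With high probability:*

1. *For all $w<d$, every representation of $U$ with $w$ terms has cost at least $c(1-w/d)\,k\sqrt{d/\log d}$.*
2. *For all $q\le k$ and all $E\in\mathbb R^{k\times q}$ with orthonormal columns, every representation of $UE$ with at most $3d/4$ terms has cost at least $c\,q\sqrt{d/\log d}$.*

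*Proof.* In part 1, take $q=k$ and $E=I$. In part 2, pad to $w=\lfloor3d/4\rfloor$ terms. Put $r=d-w$ and $N=\lfloor rq/(200\log d)\rfloor$. In both cases $N\ge1$, so $N\ge rq/(400\log d)$. Also $|\mathcal S(w,N)|\le e^{rq/64}$.

For fixed $E$, the matrix $UE$ is a random frame. By (3) with $t=rq/16$, except with probability $e^{-3rq/64}$,
$$\|(I-\Pi_S)UE\|_F^2\ge\frac{rq}{2d}\quad\text{for all }S\in\mathcal S(w,N).\tag{8}$$
On the other hand, a representation of cost $\Gamma$ yields, by Lemma A.2, some $S$ with $\|(I-\Pi_S)UE\|_F^2\le\Gamma^2/N$. This proves part 1, as $\sum_{r\ge1}e^{-3rk/64}\le1/d$.

For part 2, impose (8) on a $1/10$-net, in operator norm, of the $k\times q$ frames. The net has at most $21^{kq}$ elements, and $\sum_q21^{kq}e^{-3dq/256}\le1/d$ because $k\le c_0d$. For arbitrary $E$, we get $\|(I-\Pi_S)UE\|_F\ge\sqrt{q/8}-\sqrt q/10\ge\sqrt q/4$. Hence $\Gamma\ge\sqrt{Nq}/4$. ∎

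## B Deferred Proofs

We work on the intersection of the high-probability events above, for $U$ and, where it occurs, for $V$.

### Proof of Theorem 3.2

*Lower bound.* Clearly $\tau_w\le1$. Let $w<d$, $\rho=1-w/d$, and $W=BA$. Since $G^*\le\|W\|_F\le2\sqrt k$, it suffices by (2) to prove $G(B,A)\ge c\rho k/\log^2d$.

Sylvester's inequality gives $\operatorname{rank}A+\operatorname{rank}B\le w+k$. The hypotheses and $G(B,A)$ are invariant under transposition, so we may assume $\operatorname{rank}B\le0.6d$.

On the space of matrices $\sum_ja_j\theta_j^\top$, the least cost of a representation using these $a_j$ is a norm. The space contains $U$, because $U^\top=M^{-1}V^\top BA$. By Lemma A.4(1), $U$ has norm at least $\gamma:=c\rho k\sqrt{d/\log d}$. A norming functional gives $F\in\mathbb R^{d\times k}$ with
$$\operatorname{tr}(U^\top F)\ge\gamma,\qquad\|F^\top a_j\|_2\le\|a_j\|_1\quad\text{for all }j.$$

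Let $s_1\ge\dots\ge s_k$ be the singular values of $X=MU^\top F$. As $\|M^{-1}\|_{\rm op}\le1$, their sum is at least $\gamma$. Hence $qs_q\ge\gamma/(1+\log k)$ for some $q$. Let $E$ hold the top $q$ left singular vectors of $X$. Then $E=XY$ for some $Y$ with $\|Y\|_{\rm op}=1/s_q$, and
$$VE=WFY=\sum_jb_j\theta_j^\top,\qquad\theta_j=Y^\top F^\top a_j .$$
This representation has cost $\Gamma\le d\,G(B,A)/s_q$.

Discard its zero terms and rescale the others so that $\|b_j\|_1=\|\theta_j\|_2$. Then $\sum_j\|b_j\|_1^2=\sum_j\|\theta_j\|_2^2=\Gamma$. If more than $3d/4$ terms remain, apply Lemma A.3 with $r=\lfloor0.6d\rfloor$ and $n=\lfloor3d/4\rfloor$. This multiplies $\sum_j\|\theta_j\|_2^2$ by at most $9$, so by Cauchy–Schwarz the new cost is at most $3\Gamma$. Lemma A.4(2) now gives $3\Gamma\ge cq\sqrt{d/\log d}$. Therefore
$$G(B,A)\ge\frac{c\,qs_q}{\sqrt{d\log d}}\ge\frac{c\rho k}{\log^2d}.$$

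*Upper bound.* By (4) and (6), $G^*=\frac1d\sum_l\|VMu_l\|_1\ge c\sqrt k$. It thus suffices to find a network with $G\le G^*+C\rho k$. For $w<d/2$, take $B=VM$ and $A=U^\top$, for which $G\le2k\le4\rho k$.

For $w\ge d/2$, let $U_1$ hold the first $w$ rows of $U$. By (4) and (5), each $u_l$ with $l>w$ equals $U_1^\top t_l$ for some $t_l\in\mathbb R^w$ with $\|t_l\|_2\le C\sqrt{k/d}$. Take $B=VMU_1^\top$, the first $w$ columns of $W$, and $A=[I_w,t_{w+1},\dots,t_d]$. Then $BA=W$. Since $\sum_j\|b_j\|_1^2\le d\|W\|_F^2\le4dk$,
$$d\,G=\|B\|_1+\sum_{l>w}\sum_j\|b_j\|_1|t_l(j)|\le\|W\|_1+(d-w)\cdot2\sqrt{dk}\cdot C\sqrt{k/d}.$$
Dividing by $d$ completes the proof. ∎

### Proof of Lemma 3.5

Apply (3) with $t=4H(w,N)$ to every $\Pi_S$. This gives
$$\sqrt d\,\|\Pi_SU\|_F\le\sqrt{wk}+3\sqrt{H(w,N)}\quad\text{for all }w\le d,\ N\ge1,\ S\in\mathcal S(w,N).\tag{9}$$
As $H(w,N)\ge\max\{N,\log(2edw)\}$, the failure probability is at most
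$$\sum_{w,N}e^{-3H(w,N)}\le\sum_{w,N}e^{-N}(2edw)^{-2}\le d^{-2}.$$

Given $w$ and $\eta$, set $H_0=\eta^2dk/9$, $\Lambda=\log(edw/H_0)$, and $N=\lfloor H_0/(4\Lambda)\rfloor$. The assumptions give $H_0\ge12\log d$ and $1\le\Lambda\le3\log d$. Hence $N\ge1$, $N\ge H_0/(8\Lambda)$, and
$$H(w,N)\le\frac{H_0}{4\Lambda}\log(e+8\Lambda e^\Lambda)\le H_0 .$$
By (9), $\|\Pi_SU\|_F\le\kappa:=(\alpha+\eta)\sqrt k$ for all $S\in\mathcal S(w,N)$.

Let $\theta_1,\dots,\theta_w\in\mathbb R^k$ be arbitrary and $Z=\sum_ja_j\theta_j^\top$. With $S$ and $Z'$ from Lemma A.2,
$$\langle U,Z\rangle=\mathbb E\langle\Pi_SU,Z'\rangle\le\kappa\,\mathbb E\|Z'\|_F\le\kappa\|Z\|_F+\frac\kappa{\sqrt N}\sum_j\|a_j\|_1\|\theta_j\|_2 .$$
We split the left side as a functional of $(\theta_1,\dots,\theta_w)$. This yields
$$\langle U,Z\rangle=\langle\Delta,Z\rangle+\sum_j\langle g_j,\theta_j\rangle,\qquad\|\Delta\|_F\le\kappa,\quad\|g_j\|_2\le\kappa\|a_j\|_1/\sqrt N.$$
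Thus $F=U-\Delta$ satisfies $F^\top a_j=g_j$. Moreover, $\kappa/\sqrt N\le(1+\alpha/\eta)\sqrt{72\Lambda/d}\le\lambda(\eta)/\sqrt d$.

Finally, truncate the singular values of $F$ at $1$. This multiplies $F$ on the right by a contraction, so no $\|F^\top a_j\|_2$ increases. It is also the Frobenius projection onto the operator norm unit ball, which contains $U$, so $\|U-F\|_F$ does not increase. ∎

### Proof of Theorem 3.4

We first prove a bound for approximate reconstruction, which Theorem 3.7 also needs.

**Lemma B.1.** *Let $W=BA$ have inner dimension $w\in[k,d]$, with $\|WU-U\|_F\le\beta\sqrt k$ and $\|W\|_F^2\le\nu k$. On the event of Lemma 3.5, for all $\eta,\eta'$ admissible there,*
$$\lambda(\eta)\lambda(\eta')\,G(B,A)\ge k\big(1-\alpha-\eta'-\beta-\sqrt\nu\,(\alpha+\eta)\big).\tag{10}$$
*If $w\le d/2$ and $\beta\le1/20$, then $G(B,A)\ge c\sqrt{k/\log(ew/k)}$. If in addition $0.9\le\nu\le d/(400w)$, then $G(B,A)\ge ck/\log(e\nu w/k)$.*

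*Proof.* Apply Lemma 3.5 to the $a_j$ with $\eta$ and to the $b_j$ with $\eta'$, obtaining $F$ and $F'$. Since $\|F'\|_F\le\sqrt k$,
$$\langle F',WU\rangle=k-\langle U-F',U\rangle+\langle F',WU-U\rangle\ge k(1-\alpha-\eta'-\beta).\tag{11}$$
Since $\|F'\|_{\rm op}\le1$, we have $|\langle F',W(U-F)\rangle|\le\|W\|_F\|U-F\|_F\le k\sqrt\nu(\alpha+\eta)$. Also,
$$\langle F',WF\rangle=\sum_j\langle F'^\top b_j,F^\top a_j\rangle\le\lambda(\eta)\lambda(\eta')\,G(B,A).$$
These three bounds give (10).

Now let $w\le d/2$, $\beta\le1/20$, and $\eta'=1/20$. Then $\lambda(\eta')\le C\sqrt{\log(ew/k)}$, and the right side of (11) is at least $0.19k$. By (4), $\|U^\top a_j\|_2\le\sqrt{2k/d}\,\|a_j\|_1$, so $\langle F',WU\rangle\le\lambda(\eta')\sqrt{2k}\,G(B,A)$. This proves the second claim.

For the third, take $\eta=1/(20\sqrt\nu)\in[\alpha,1]$. It is admissible, because $\eta^2dk\ge wk\ge108\log d$. The right side of (10) is at least $0.09k$, and $\lambda(\eta)\le18\sqrt{\log(3600e\nu w/k)}$. ∎

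*Part 1* follows from (2) and Lemma B.1 with $\beta=0$.

*Part 4.* Use (10) with $\beta=0$, $\eta=\delta\alpha/8$, and $\eta'=\delta/8$. Both are admissible for $d\ge d_\delta$, since $\eta^2dk\ge\delta^2k^2/64$. As $\alpha\le\delta/8$ and $\sqrt\nu\,\alpha\le1-\delta/2$, the right side is at least
$$k\big(1-\delta/4-(1-\delta/2)(1+\delta/8)\big)\ge\delta k/8 .$$
The factor $\lambda(\eta)\lambda(\eta')$ is $O_\delta(\log(ed/k))$.

*Part 3.* Apply Lemma A.3 to $U^\top U=I$, keeping $w$ of the $d$ rows. We obtain $\Theta'$ with at most $w$ nonzero rows, $U^\top\Theta'=I$, and $\|\Theta'\|_F^2\le k\frac{d-k+1}{w-k+1}\le2kd/w$. Then $W=U\Theta'^\top$ satisfies $WU=U$ and $\|W\|_F=\|\Theta'\|_F$, and has at most $w$ nonzero columns.

Let the first layer copy these pixels. Each input is joined to each output by at most one path, so the network is propagation invariant. The rows $W_i$ satisfy
$$G^2\le\frac1d\sum_i\|W_i\|_1^2\le\frac wd\|W\|_F^2\le2k.\tag{12}$$

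*Part 2.* Set $t=\frac16\log\frac w{2k}$. If $t<3$, the PCA network suffices, as its growth is at most $k$. Otherwise, put $n=w-k\ge ke^{6t}$. Since $t\le\log d$ and $k\ge\log^5d$, the bound $\mu$ in (4) satisfies $(t\mu)^6\le1/k$.

Write $\hat u_l=u_l/\|u_l\|_2$ and $\omega_{il}=\langle\hat u_i,\hat u_l\rangle$. For $g\sim\mathcal N(0,I_k)$, define $a\in\mathbb R^d$ by
$$a(l)=\|u_l\|_2\,e^{-t/2}\sinh\big(\sqrt t\,\langle g,\hat u_l\rangle\big).$$
The Gaussian moment generating function gives
$$\mathbb E\,a(i)a(l)=\|u_i\|_2\|u_l\|_2\sinh(t\omega_{il}),\qquad\mathbb E|a(i)a(l)|\le\|u_i\|_2\|u_l\|_2\cosh(t\omega_{il}).$$
It also gives $\mathbb E\,a(l)^4\le\|u_l\|_2^4e^{6t}$, and hence $\mathbb E\|a\|_2^4\le k^2e^{6t}$.

Let $W_1=\frac1{tn}\sum_{j\le n}a_ja_j^\top$ for independent copies $a_j$ of $a$. We bound the off-diagonal bias using $|\sinh s-s|\le|s|^3$ for $|s|\le1$, then the diagonal bias, and then the variance:
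$$\mathbb E\|W_1-P\|_F^2\le k^2t^4\mu^6+\frac{2k^2e^{2t}}{dt^2}+\frac{k^2e^{6t}}{t^2n}\le\frac{3k}{t^2}.$$
The expected growth of these $n$ neurons is
$$\frac{\mathbb E\|a\|_1^2}{dt}\le\frac{dk\cosh1+ke^t}{dt}\le\frac{3k}t.$$
By Markov's inequality, some realization has both $\|W_1-P\|_F\le3\sqrt k/t$ and growth at most $9k/t$.

Use the remaining $k$ neurons to add $DU^\top$, where $D=(P-W_1)U$. They contribute growth at most $\sqrt k\|D\|_F\le3k/t$. The resulting map is $W=P+(W_1-P)(I-P)$, so $WU=U$ and $\|W\|_F^2\le k+9k/t^2\le2k$. Its growth is at most $12k/t\le Ck/\log(ew/k)$. ∎

### Proof of Lemma 3.6

Assume $R(f)<\infty$ and discard zero rows of $A$. Write $R(f)^2=\frac1d\sum_iR_i^2$, with $R_i^2$ the $i$-th expectation in the definition. Let $\Sigma\succ0$ be the covariance of $x$, and fix $i$.

By joint Gaussianity, $\mathbb E[y_i\mid Ax]=\langle\gamma,Ax\rangle$ for some $\gamma$. Put $\psi(x)=f_i(x)-\langle\gamma,Ax\rangle$. As $\psi$ is a function of $Ax$,
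$$\mathbb E\psi(x)^2+\mathbb E(\langle\gamma,Ax\rangle-y_i)^2=\mathbb E(f_i(x)-y_i)^2\le R_i^2.\tag{13}$$

Consider any $v$ with $\|\Sigma^{-1/2}v\|_2\le1$ and $|\langle a_j,v\rangle|\le\epsilon\|a_j\|_1$ for all $j$. By (1), $f_i(x+v)$ lies in the IBP interval at $x$. Since $\mathbb Ey_i=0$, this gives $|\mathbb Ef_i(x+v)|\le R_i$. The density of $x+v$ relative to $x$ has second moment $\exp(v^\top\Sigma^{-1}v)\le e$. By Cauchy–Schwarz and (13), $|\mathbb E\psi(x+v)|\le\sqrt e\,R_i$. Subtracting, $|\langle\gamma,Av\rangle|\le3R_i$.

By homogeneity, every $v\in\mathbb R^d$ satisfies
$$\langle\gamma,Av\rangle\le3R_i\max_j\frac{|(Av)_j|}{\epsilon\|a_j\|_1}+3R_i\|\Sigma^{-1/2}v\|_2 .$$
Splitting gives $A^\top\gamma=A^\top B_i+r$ with $\epsilon\sum_j|B_{ij}|\,\|a_j\|_1\le3R_i$ and $\mathbb E\langle r,x\rangle^2\le9R_i^2$. Together with (13), $(\mathbb E(\langle B_i,Ax\rangle-y_i)^2)^{1/2}\le4R_i$. Take the $B_i$ as the rows of $B$ and average over $i$. ∎

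### Proof of Theorem 3.7

For a linear map $W$, put $\beta=\|WU-U\|_F/\sqrt k$ and $\nu=\|W\|_F^2/k$. Then
$$\tfrac1d\mathbb E\|Wx-y\|_2^2=\beta^2+\sigma^2\nu k/d.\tag{14}$$

*Upper bound.* The certified error of a DLN is at most the square root of (14) plus the root mean square of its IBP radii. The zero network has error $1$. For PCA, $\beta=0$ and $\nu=1$, and the $i$-th radius is at most $\epsilon\sqrt{dk}\,\|u_i\|_2$. This gives $\sigma\sqrt{k/d}+\epsilon k$. By (12), subsampling gives $\sigma\sqrt{2k/w}+\epsilon\sqrt{2k}$.

*Lower bound.* We may assume $R=R(f)\le1/80$. Take $W=BA$ from Lemma 3.6. By (14), $\beta\le1/20$ and $\sigma\sqrt{\nu k/d}\le4R$. Also $\nu\ge\|WU\|_F^2/k\ge(1-\beta)^2\ge0.9$. Lemma B.1 gives $3R\ge c\epsilon\sqrt{k/\ell}$.

If $\nu>d/(400w)$, then also $80R\ge\sigma\sqrt{k/w}$, which yields the third term of the minimum. Otherwise, Lemma B.1 gives $3R\ge c\epsilon k/\ell$. Together with $4R\ge\sigma\sqrt{0.9k/d}$, this yields the second term. ∎

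### Proof of Theorem 3.8

*Part 1.* As $k\ge C_0\log d$, the spherical cap bound $\Pr[\langle v_i,v_j\rangle>1/2]\le e^{-k/8}$ shows that, with high probability, $\langle v_i,v_j\rangle\le1/2$ for all $i\ne j$. Use the logits $\langle v_i,U^\top x\rangle$.

With probability at least $1-2/m$ over $\xi$, we have $|\langle Uv_i,\xi\rangle|\le2\sqrt{\log m}=s/10$ for all $i$. The correct logit then leads by at least $0.3s$. A perturbation of radius $\epsilon_0$ changes each logit by at most $\epsilon_0\sqrt d=s/10$, so the prediction is robust. If the hidden layer copies the input, IBP bounds each logit exactly and certifies the same points.

*Part 2.* Let $Y$ have rows $v_1,\dots,v_m$. Apply (7) to $\sqrt k\,Y$ with $t^2=k$, and to each of its submatrices of $k$ rows with $t^2=2k\log m$. With high probability, $\|Y\|_{\rm op}^2\le Cm/k$, and every $k$ rows of $Y$ form a matrix of operator norm at most $T=C\sqrt{\log d}$. Consequently, for every $\theta\in\mathbb R^k$, fewer than $k$ indices $i$ satisfy $|\langle\theta,v_i\rangle|>T\|\theta\|_2/\sqrt k$.

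Apply Lemma 3.5 to the first layer with $\eta=\alpha$. It gives $\|U-F\|_F^2\le4wk/d$ and $\|F^\top a_j\|_2\le C\sqrt{\log d/d}\,\|a_j\|_1$. Thus all but at most $wk$ labels $t$ satisfy
$$|\langle a_j,sFv_t\rangle|\le\frac{C\epsilon_0\log d}{\sqrt k}\|a_j\|_1\quad\text{for all }j.$$
For these labels, (1) shows that certifying $x$ at the stated radius forces the network to classify
$$x'=x-sFv_t=s(U-F)v_t+\xi$$
as $t$. Comparing each conditional law of $x'$ with $\mathcal N(0,I_d)$ bounds the mutual information:
$$I(t;x')\le\frac{s^2}{2m}\|(U-F)Y^\top\|_F^2\le C\frac wd\log m .$$
By Fano's inequality, no function of $x'$ recovers $t$ with probability above $(I(t;x')+\log2)/\log m$. The exceptional labels have probability at most $wk/m\le w/d$. Hence the certified accuracy is at most $Cw/d+1/\log d$. ∎
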